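# A short proof of the limit theorems for series density estimation and testing with estimated parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Marsh (2019) applies an exponential series density estimator of dimension $m$ to probability transforms containing an estimated parameter. For $m\to\infty$ and $m^3/n\to0$ he states a rate of convergence in relative entropy, and that the associated likelihood ratio test is asymptotically standard normal and consistent. This paper proves these results directly, over the same range of $m$, without the theorems of Barron and Sheu or of Portnoy. The rate and the normal limit need regularity on which the original argument also draws. The fitted distribution function must have an integrably bounded parameter derivative, and both the fitted parameter and, in Hellinger distance, the fitted density must converge at rate $n^{-1/2}$. For the rate, the transformed data must also have a smooth log density. Two examples show that the Hellinger and smoothness conditions do not follow from the printed assumption and cannot be omitted.

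**Keywords** Exponential series estimator · Goodness-of-fit · Legendre polynomials · Nuisance parameters

**Mathematics Subject Classification** 62G07 · 62G10 · 62G20

## 1 Introduction

A fitted parametric model can be checked by passing the data through the fitted distribution function and estimating the density of the result. Marsh (2019) does this with the series estimator of Crain (1974) and Barron and Sheu (1991), extending the test of Marsh (2007). His two theorems say that estimating the parameter changes neither the rate of the estimator nor the null limit of the likelihood ratio. Tests of this kind for parametric families are also studied by Inglot et al. (1997) and Claeskens and Hjort (2004), and empirical likelihood versions by Peng and Schick (2013).

The published proof rests on the convergence theory of Barron and Sheu (1991) and on the expansions and central limit theorem of Portnoy (1988). It bounds the effect of estimation on ordinary sample moments. Those results, however, require orthonormal coordinates, and the change of basis is not bounded uniformly in $m$.

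The proof given here is simpler in three respects. First, estimation is handled by one lemma, which works with one Legendre coordinate at a time and serves both theorems. Second, the series estimator is never expanded: its rate follows from concavity, and the likelihood ratio is trapped between two explicit integrals. Lastly, the normal limit takes one application of Lindeberg's method. Beyond parametric likelihood theory, only classical facts about Legendre polynomials and a textbook maximal inequality are quoted.

Several of these devices are known. Localization by concavity appears in Barron and Sheu (1991) and Hjort and Pollard (1993). The upper bound for the likelihood ratio is the minimum entropy property of exponential families, as in Csiszár (1975). Xu et al. (2014) apply Lindeberg's method to squared norms, and the error obtained below has the order of the bound for balls in Bentkus (2003).

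One qualification is necessary. Read literally, with only their printed assumption, the rate and the normal limit are false. They are proved here under conditions which hold whenever the results invoked in the original proof apply. No further restriction is placed on $m$.

Section 2 treats the estimator and the assumptions, Section 3 treats the test, and Section 4 concludes. Appendix A contains the whole proof. Appendix B contains the two counterexamples, which the proof does not use.

## 2 Series estimation from a fitted, possibly misspecified, model

### 2.1 The rate of convergence

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, which has distribution function $G$ and density $g$. The fitted model has densities $f_\beta$ and distribution functions $F_\beta$, and $\hat\beta$ is the quasi maximum likelihood estimator. Write
$$D(f\|g)=\int f\log(f/g),\qquad h(f,g)=\|\sqrt f-\sqrt g\|_2,$$
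and recall that $h^2\le D$. The first assumption is that of Marsh (2019).

**Assumption 1**

(i) $f_\beta(y)$ is measurable in $y$ and continuous in $\beta$, which ranges over a compact set $\mathbf B\subset\mathbb R^k$.

(ii) $E\log g(Y)$ exists, and $\sup_\beta|\log f_\beta|$ has a $G$-integrable bound.

(iii) $D(g\|f_\beta)$ has a unique minimizer $\beta_*$.

(iv) On a closed ball about $\beta_*$, $F_\beta(y)$ is continuously differentiable in $\beta$, with $|\partial F_\beta(y)/\partial\beta|\le L(y)$ and $EL(Y)<\infty$.

(v) $\log g$ and $\log f_\beta$ have $r\ge2$ absolutely continuous, square integrable derivatives in $y$.

In (iv) the original asks that the derivative be "finite", and then averages it over the sample. We read this as an integrable bound, which includes the bounded case. Part (v) will not be used.

Put $\hat X_i=F_{\hat\beta}(Y_i)$ and $\bar X_i=F_{\beta_*}(Y_i)$, and let $U$ be the distribution function of $\bar X_i$.

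**Assumption 2**

(i) $|\hat\beta-\beta_*|+h(f_{\hat\beta},f_{\beta_*})=O_p(n^{-1/2})$.

(ii) $U$ has a density $u$ with $\log u\in W_2^r[0,1]$, where $r\ge 2$. That is, the derivative of $\log u$ of order $r-1$ is absolutely continuous and that of order $r$ is square integrable.

Let $\phi_0=1,\phi_1,\phi_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\phi=(\phi_1,\dots,\phi_m)'$. Define
$$p_\theta=\exp\{\theta'\phi-\psi(\theta)\},\qquad \psi(\theta)=\log\int_0^1e^{\theta'\phi},\qquad \hat S=\frac1n\sum_{i=1}^n\phi(\hat X_i).$$
The series estimator is $p_{\hat\theta}$, where $\hat\theta$ maximizes the strictly concave function
$$\ell(\theta)=\theta'\hat S-\psi(\theta),$$
or equivalently solves $\int\phi\,p_\theta=\hat S$. Since $1,\phi_1,\dots,\phi_m$ and $1,x,\dots,x^m$ have the same span, this is the estimator of Marsh (2019).

**Theorem 1** *Let Assumptions 1(i)–(iv) and 2 hold, and let $m,n\to\infty$ with $m^3/n\to0$. Then $\hat\theta$ exists with probability tending to one, and*
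$$D(u\|p_{\hat\theta})=O_p\Big(\frac mn+m^{-2r}\Big).$$

### 2.2 The role of Assumption 2

The original proof asserts Assumption 2(ii) as a consequence of Assumption 1, in order to apply Barron and Sheu (1991). It obtains $\hat\beta-\beta_*=O_p(n^{-1/2})$ from White (1982, Theorem 3.2). Among the hypotheses of that theorem are that $\beta_*$ is interior and that $\log f_\beta$ is twice continuously differentiable in $\beta$, with derivatives dominated by $G$-integrable functions.

Together these give all of Assumption 2. Indeed,
$$\Pr[\bar X_1<F_{\beta_*}(y)]\le G(y)\le\Pr[\bar X_1\le F_{\beta_*}(y)],$$
so that
$$G=U\circ F_{\beta_*}\quad\text{whenever $U$ is continuous.}\tag{1}$$
Under Assumption 2(ii), therefore, $g=u(F_{\beta_*})f_{\beta_*}$, with $u$ bounded away from zero. White's dominating functions are then integrable under $f_{\beta_*}$. Hence $\beta\mapsto D(f_{\beta_*}\|f_\beta)$ is twice continuously differentiable. Its minimum value, zero, is taken at $\beta_*$, and so
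$$h(f_\beta,f_{\beta_*})^2\le D(f_{\beta_*}\|f_\beta)=O(|\beta-\beta_*|^2).$$

Assumption 1 alone is not enough. In Example 1 of Appendix B only Assumption 2(ii) fails, and the rate is false. In Example 2 only the Hellinger part of Assumption 2(i) fails, and both the rate and the normal limit below are false.

## 3 A pivotal and consistent test of specification

The hypothesis is $H_0: G=F_{\beta_0}$ for some $\beta_0\in\mathbf B$. Under it $\beta_*=\beta_0$ and $u\equiv1$, so Assumption 2(ii) is automatic. The likelihood ratio and its standardized form are
$$\hat\lambda_m=2n\sup_\theta\ell(\theta),\qquad \hat\Lambda_m=\frac{\hat\lambda_m-m}{\sqrt{2m}}.$$

**Theorem 2** *Let Assumption 1(i)–(iv) hold, and let $m,n\to\infty$ with $m^3/n\to0$.*

*(i) Under $H_0$ and Assumption 2(i), $\hat\Lambda_m\to_dN(0,1)$.*

*(ii) If $G\ne F_\beta$ for every $\beta$, then $\Pr[\hat\Lambda_m\ge\kappa]\to1$ for every finite $\kappa$.*

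Part (ii) needs no part of Assumption 2. Part (i) covers the usual tests for normality and exponentiality, with the true parameter interior to $\mathbf B$, since there $\partial F_\beta/\partial\beta$ is bounded and White's conditions hold.

## 4 Conclusions

Under the conditions stated, estimating the parameter shifts the vector of normalized Legendre moments by a drift of bounded length and a fluctuation with mean square $O(m^3/n)$. Once this is known, the rate follows from concavity. The null limit follows from two elementary bounds on the likelihood ratio and a third moment calculation.

## Appendix A: Proofs

Throughout, $C$ denotes constants that do not depend on $j$, $m$ or $n$, and $a\asymp b$ means $b/C\le a\le Cb$. We take $n$ large enough that $m\le\sqrt n$. Three standard facts are used.

**(F1)** With $\sigma(x)=\sqrt{x(1-x)}$, for $j\ge1$ and $x\in[0,1]$,
$$|\phi_j(x)|\le C\,(\sigma(x)+1/j)^{-1/2},\qquad|\phi_j'(x)|\le Cj\,(\sigma(x)+1/j)^{-3/2}.$$
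This is Szegő (1975, Theorem 7.32.2) for the Jacobi parameters $(0,0)$ and $(1,1)$. The first bound gives
$$\sup_x|\phi(x)|\le Cm,\qquad\int_0^1|\phi|^3\le Cm^{3/2}.\tag{2}$$

**(F2)** The Legendre coefficients $c_j$ of a function in $W_2^r[0,1]$ satisfy $\sum j^{2r}c_j^2<\infty$. This is Bessel's inequality for the $r$th derivative, since the $\phi_j^{(r)}$, $j\ge r$, are orthogonal for the weight $\sigma^{2r}$, with squared norms $(j+r)!/(j-r)!$.

**(F3)** Let $0\in T\subset\{t\in\mathbb R^k:|t|\le M\}$ and $0<\alpha\le1$. If measurable functions $w_t$ satisfy $w_0=0$ and $|w_s-w_t|\le W|s-t|^\alpha$, then
$$E\sup_{t\in T}\Big|n^{-1/2}\sum_{i=1}^n\{w_t(Y_i)-Ew_t(Y)\}\Big|^2\le C(k,M,\alpha)\,EW(Y)^2.$$
This is van der Vaart and Wellner (1996, Theorem 2.14.1) with envelope $M^\alpha W$. For every $Q$, the class is covered by $(C/\epsilon)^{k/\alpha}$ balls in $L_2(Q)$ of radius $\epsilon\|W\|_{Q,2}$.

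Put
$$\bar S=\frac1n\sum_i\phi(\bar X_i),\qquad\mu=E\bar S,\qquad\bar Z=\sqrt n(\bar S-\mu),\qquad\hat Z=\sqrt n(\hat S-\mu).$$
When $u$ is bounded, $E|\bar Z|^2\le\int|\phi|^2u\le Cm$.

**Lemma 1** *Under the conditions of Theorem 1, $|\hat Z-\bar Z|=O_p(1)$. If $H_0$ also holds, then $|\hat Z|^2=|\bar Z|^2+o_p(\sqrt m)$.*

**Proof.** Write $f_t,F_t$ for the model at $\beta_*+t/\sqrt n$, so that in this proof $f_0=f_{\beta_*}$. Let
$$T=\{t:|t|\le M,\ h(f_t,f_0)\le M/\sqrt n\}.$$
By Assumption 2(i), $\hat t=\sqrt n(\hat\beta-\beta_*)$ lies in $T$ with probability as near to one as we wish if $M$ is large. So it suffices to fix $M$ and argue uniformly over $T$. Decompose
$$n^{-1/2}\sum_i\{\phi(F_t(Y_i))-\phi(F_0(Y_i))\}=d(t)+R(t),$$
where $d(t)$ is the mean. Then $\hat Z-\bar Z=d(\hat t)+R(\hat t)$.

*The fluctuation.* Fix $y$, and put $x=F_0(y)$ and $\rho=\sigma(x)+n^{-1/2}$. For $t\in T$ and $z=F_t(y)$, the triangle inequality in $L_2$ on each side of $y$ gives
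$$|\sqrt z-\sqrt x|\le M/\sqrt n,\qquad|\sqrt{1-z}-\sqrt{1-x}|\le M/\sqrt n.$$
These inequalities persist for any $z$ between $F_s(y)$ and $F_t(y)$, where $s,t\in T$. They imply that $|z-x|\le C\rho/\sqrt n$, and that $\sigma(z)+1/j\ge\rho/C$ for $j\le m$. Using Assumption 1(iv) as well,
$$|F_s(y)-F_t(y)|\le n^{-1/2}\min\{C\rho,\,L|s-t|\}\le Cn^{-1/2}\rho^{7/8}L^{1/8}|s-t|^{1/8}.$$
The mean value theorem and (F1) now give
$$|\phi_j(F_s(y))-\phi_j(F_t(y))|\le Cjn^{-1/2}\,W(y)\,|s-t|^{1/8},\qquad W=\rho^{-5/8}L^{1/8}.\tag{3}$$
Since $u$ is bounded and $\int\sigma^{-5/3}<\infty$, Hölder's inequality gives $EW^2\le(E\rho^{-5/3})^{3/4}(EL)^{1/4}\le C$. Applying (F3) to each coordinate,
$$E\sup_T|R(t)|^2\le C\sum_{j\le m}\frac{j^2}n\le\frac{Cm^3}n\to0.\tag{4}$$

*The drift.* Let $g_t=u(F_t)f_t$. Under this density $F_t(Y)$ has density $u$, and $g_0=g$ by (1). The function $\sqrt u$ is bounded and Lipschitz, and $\|F_t-F_0\|_\infty\le C/\sqrt n$. Hence $\Delta=\sqrt g-\sqrt{g_t}$ satisfies $\|\Delta\|_2\le C/\sqrt n$. For a unit vector $v$ and $q=v'\phi$,
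$$v'd(t)=\sqrt n\int q(F_t)(g-g_t)=\sqrt n\int q(F_t)\,(2\sqrt{g_t}\,\Delta+\Delta^2).$$
By Cauchy–Schwarz and (2), this is at most
$$\sqrt n\Big\{2\Big(\int q^2u\Big)^{1/2}\|\Delta\|_2+Cm\|\Delta\|_2^2\Big\}\le C.$$
Thus $\sup_T|d(t)|\le C$. With (4), this proves the first assertion.

*The cross term.* Under $H_0$, $\phi(\bar X_i)$ has mean zero and identity covariance. By (3), $|d(s)-d(t)|\le Cm^{3/2}|s-t|^{1/8}$. So there is a subset of $d(T)$ with $O(m^{16k})$ points which comes within $m^{-1/2}$ of every $d(t)$. For each such point $v$, (2) gives $|v'\phi|/\sqrt n\le1$ for large $n$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then yields $Ee^{\pm v'\bar Z}\le e^{|v|^2}\le C$. By a union bound,
$$\sup_T|\bar Z'd(t)|\le O_p(\log m)+m^{-1/2}|\bar Z|=O_p(\log m).$$
Hence, evaluating $d$ and $R$ at $\hat t$,
$$|\hat Z|^2-|\bar Z|^2=2\bar Z'd+2\bar Z'R+|d+R|^2=O_p(\log m)+o_p(\sqrt m)+O_p(1).\qquad\square$$

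**Proof of Theorem 1.** Let $c_j$ be the Legendre coefficients of $\log u$, and put $c=(c_1,\dots,c_m)'$ and $\tau=\sum_{j>m}c_j\phi_j$. By (F1), (F2) and Cauchy–Schwarz, $\|\tau\|_2\le Cm^{-r}$ and $\|\tau\|_\infty\le C$.

Let $K(\theta)=D(u\|p_\theta)$, and suppose that $|\theta-c|\le1/m$. Then $p_\theta\propto ue^w$, where $w=(\theta-c)'\phi-\tau$ has integral zero and is bounded, by (2). Since $u$ is bounded above and away from zero,
$$K(\theta)=\log\int u\,e^{w-\int uw}\asymp\min_a\int u\,(w-a)^2\asymp\int w^2=|\theta-c|^2+\|\tau\|_2^2.\tag{5}$$
The first comparison uses $e^z-1-z\asymp z^2$ on bounded sets.

Put $\delta=|\hat S-\mu|+m^{-r}$. By Lemma 1, $\delta=O_p(\sqrt{m/n}+m^{-r})$, so $m\delta\to_p0$. For a constant $A$, on the event $A\delta\le1/m$, (5) shows that whenever $|\theta-c|=A\delta$,
$$\ell(\theta)-\ell(c)=K(c)-K(\theta)+(\theta-c)'(\hat S-\mu)\le(C-A^2/C+A)\,\delta^2.$$
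This is negative for a large enough fixed $A$. By concavity, $\hat\theta$ exists and $|\hat\theta-c|<A\delta$. Then (5) gives $K(\hat\theta)\le C\delta^2$. $\square$

**Proof of Theorem 2.** *Part (i).* Here $\mu=0$. Let $q=\hat S'\phi$, so that $\int q=0$ and $\int q^2=|\hat S|^2$. By Lemma 1 and (2), $\|q\|_\infty=O_p(\sqrt{m^3/n})$, so we may suppose that $|q|\le1/2$. Then $1+q$ is a density with $\int(1+q)\phi=\hat S$. As relative entropy is nonnegative, for every $\theta$,
$$\ell(\theta)=\int(1+q)\log p_\theta\le\int(1+q)\log(1+q)\le\tfrac12\int q^2+\int|q|^3.$$
In the other direction, taking $\theta=\hat S$,
$$\ell(\hat S)=\int q^2-\log\int e^q\ge\int q^2-\int(e^q-1)\ge\tfrac12\int q^2-\int|q|^3.$$
Therefore
$$\big|\hat\lambda_m-|\hat Z|^2\big|\le2n\int|q|^3\le2|\hat S|\int|\phi|\,(\hat Z'\phi)^2.\tag{6}$$
By (2) and Lemma 1,
$$E\int|\phi|\,(\bar Z'\phi)^2=\int|\phi|^3\le Cm^{3/2},\qquad\int|\phi|\,\{(\hat Z-\bar Z)'\phi\}^2\le Cm|\hat Z-\bar Z|^2=O_p(m).$$
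So the right side of (6) is $O_p(m^2/\sqrt n)=o_p(\sqrt m)$. Lemma 1 now gives
$$\hat\lambda_m=|\bar Z|^2+o_p(\sqrt m).\tag{7}$$

Let $a$ be a smooth function of compact support, and put $A_m(z)=a(|z|-\sqrt m)$. For large $m$ this vanishes on $|z|\le1$, so its third derivatives along unit vectors are bounded uniformly in $m$. Replace the summands $\phi(\bar X_i)/\sqrt n$ of $\bar Z$, one at a time, by independent $N(0,I_m/n)$ vectors. The first two moments agree, so Taylor's theorem and (2) give, for $N\sim N(0,I_m)$,
$$|EA_m(\bar Z)-EA_m(N)|\le\frac C{\sqrt n}\Big(\int|\phi|^3+E|N|^3\Big)\le C\sqrt{m^3/n}\to0.$$
Since $|N|-\sqrt m\to_dN(0,1/2)$, the same is true of $V=|\bar Z|-\sqrt m$. By (7),
$$\hat\Lambda_m=\sqrt2\,V+V^2/\sqrt{2m}+o_p(1)\to_dN(0,1).$$

*Part (ii).* By (1), $\bar X_1$ is not uniform. Moments determine a law on $[0,1]$, so $\mu_j=E\phi_j(\bar X_1)\ne0$ for some fixed $j\ge1$. Under Assumption 1(i)–(iii), $\hat\beta\to_p\beta_*$ (White 1982, Theorem 2.2). Scheffé's lemma then gives $\|F_{\hat\beta}-F_{\beta_*}\|_\infty\to_p0$, whence $\hat S_j\to_p\mu_j$.

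For a small fixed $t$ with the sign of $\mu_j$, we have $\eta=t\mu_j-\log\int e^{t\phi_j}>0$. Once $m\ge j$, evaluating $\ell$ at $t$ times the $j$th unit vector gives $\hat\lambda_m\ge2n(\eta+o_p(1))$. Since $m=o(n)$, $\hat\Lambda_m\to_p\infty$. $\square$

## Appendix B: Counterexamples

Both examples satisfy all of Assumption 1, for every $r$ and with $L$ bounded. Both use Markov's inequality, $\|Q'\|_\infty\le2m^2\|Q\|_\infty$ for polynomials of degree $m$ on $[0,1]$.

**Example 1: Assumption 2(ii) cannot be omitted.** Fit the Cauchy location family, with $\beta\in[-1,1]$, to the density $g(y)\propto(1+2y^2)^{-3/4}$. Symmetry and strict unimodality give $\beta_*=0$. White's conditions hold and the Fisher information is finite, so Assumption 2(i) holds. Comparing tails shows that $u\asymp1/\sigma$.

Let $p=e^Q$ be any density with $\deg Q\le m$, and suppose that $\|p-u\|_1\le m^{-3}$. Outside a set of measure $O(m^{-3})$ we have $u/2\le p\le2u$ and $u\le Cm^{3/2}$, and so $|Q|\le\frac32\log m+C$. By Markov's inequality, $|Q|\ge\|Q\|_\infty/2$ on an interval of length $1/(4m^2)$. For large $m$ it follows that $p\le Cm^3$ everywhere, and then
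$$\|p-u\|_1\ge\int(u-Cm^3)_+\ge m^{-3}/C'.$$
In every case, therefore, Pinsker's inequality gives $D(u\|p)\ge m^{-6}/C$. This contradicts the rate of Theorem 1 for $r=4$ and $m=\lfloor\log n\rfloor$.

**Example 2: the Hellinger condition cannot be omitted.** Let $Y$ be uniform on $[0,1]$. For $j\ge j_0$, with $j_0$ large, put
$$I_j=[2^{-j},2^{1-j}],\qquad\nu_j=\lfloor2^{j/10}\rfloor,\qquad b_j=\nu_j^{3/4}2^{-j}.$$
Take $\mathbf B=[-2^{1-j_0},2^{1-j_0}]$. Let $f_\beta=1+\beta\phi_1$ for $\beta\le0$, and
$$f_\beta(y)=1+\beta\phi_1(y)+b(\beta)\phi_{\nu_j}(y)+s(\beta)\cos(2\pi N(\beta)y),\qquad\beta\in I_j,$$
where the coefficients are as follows.

- The function $b$ is smooth, with $0\le b\le b_j$ and $|b'|\le C\nu_j^{3/4}$. It vanishes near the ends of $I_j$ and equals $b_j$ on the middle third.
- The function $s$ consists of $6^{4^j}$ disjoint smooth nonnegative bumps of height $2^{-j/2}$, inside that middle third.
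- On the $l$th bump $N=lK_j$, where the integer $K_j\ge4^j$ is so large that $|s'|\le K_j/j$.

These are smooth densities with values in $[1/2,3/2]$. They tend uniformly to $1$ as $\beta\to0$, and equal $1$ only at $\beta=0$. Put $\Phi_\nu(y)=\int_0^y\phi_\nu$. Legendre's equation gives $\Phi_\nu=-\sigma^2\phi_\nu'/\{\nu(\nu+1)\}$, which is $O(1/\nu)$ by (F1). Hence $\partial F_\beta/\partial\beta\to\Phi_1$ uniformly as $\beta\to0$. So Assumptions 1 and 2(ii) hold, as does $H_0$, with $\beta_0=0$.

We first locate $\hat\beta$. Choose $J$ with $4^{J-1}<n\le4^J$. By Dirichlet's simultaneous approximation theorem, some $l\le6^n$ has $\cos(2\pi lK_JY_i)\ge1/2$ for all $i$. At the top of that bump the log-likelihood is at least $n2^{-J/2}/3$, for large $n$.

For an upper bound use $\log f_\beta\le f_\beta-1$. Since $\sum b_j<\infty$, the polynomial terms contribute $O_p(\sqrt n)$, uniformly in $\beta$. On $I_j$ the cosine term contributes at most $n2^{-j/2}$. By Hoeffding's inequality and a union bound, with probability tending to one it also contributes at most $3\cdot2^{-j/2}\sqrt{n(4^j+J)}$, for all $j\le J$ at once. For $|j-J|\ge10$ one of these two bounds is below $n2^{-J/2}/5$. Thus, with probability tending to one, $\hat\beta$ lies in a bump of some $I_j$ with $|j-J|<10$. In particular $\hat\beta=O_p(n^{-1/2})$.

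For that $j$, write $\nu=\nu_j$. Then
$$\hat X_i=Y_i+\hat\beta\,\Phi_1(Y_i)+b_j\Phi_\nu(Y_i)+O(1/n)=Y_i+O(n^{-1/2}).$$
Take $m=\nu_{J+10}$, so that $m\asymp\nu\asymp n^{1/20}$. We have $\int\phi_\nu'\Phi_1=0$, $\int\phi_\nu'\Phi_\nu=-1$ and $\|\phi_\nu''\|_\infty\le C\nu^{9/2}$. As there are at most 19 candidates for $j$, Taylor's theorem and Chebyshev's inequality give
$$\hat S_\nu=-b_j+O_p(n^{-1/2}),\qquad b_j\asymp m^{3/4}n^{-1/2}.$$
On the other hand, with $h=h(p_{\hat\theta},1)$,
$$|\hat S_\nu|=\Big|\int\phi_\nu\,(p_{\hat\theta}-1)\Big|\le2h+\|\phi_\nu\|_\infty h^2.$$
Since $\|\phi_\nu\|_\infty b_j\to0$, it follows that $h\ge b_j/3$ with probability tending to one. Both $D(1\|p_{\hat\theta})$ and $\hat\lambda_m/(2n)=D(p_{\hat\theta}\|1)$ are then at least $m^{3/2}/(Cn)$. So the rate of Theorem 1 fails for $r\ge10$, and $\hat\Lambda_m\to_p\infty$ although $H_0$ is true.
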